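# Zeroth-Order Acceleration for Smooth Convex Optimization on Every Convex Body: an Oracle Complexity Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**

When gradients are available, whether a smooth convex problem admits acceleration depends on the shape of its feasible set. Accuracy $\epsilon$ takes about $\epsilon^{-1/2}$ gradients on a Euclidean ball, but about $\epsilon^{-1}$ on a high-dimensional cube. We show that this distinction disappears when information is counted in function values. Let $K\subset\mathbf R^n$ be any known convex body, and let the objective be convex with an $L$-Lipschitz gradient in the norm whose unit ball is $K-K$. For $\epsilon\le L$, we give a randomized method that attains expected error $\epsilon$ with an expected number $O(n\sqrt{L\ell/\epsilon}+n\ell\log n)$ of exact function values, where $\ell=\log(eL/\epsilon)$. Every query is feasible. The bound is optimal up to logarithmic factors on all $\ell_p$ balls with $2\le p\le\infty$, for $L/n^2\le\epsilon\le cL$. The method also accepts noisy two-point evaluations, and it applies to the two-block model of the ADMM when one block is given explicitly. Only oracle calls are counted, and computations with a barrier function of $K$ are assumed to be exact.

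**Keywords:** zeroth-order method, oracle complexity, acceleration, self-concordant barrier, linearly constrained convex optimization.

**Mathematics Subject Classification:** 90C25, 90C56, 90C51, 68Q25

## 1 Introduction

Our starting point is the two-block convex model

$$\begin{array}{ll}\min & f(x)+g(y)\\ \text{s.t.} & Ax+By=b,\quad x\in\mathcal X,\ y\in\mathcal Y,\end{array}\tag{1}$$

where $f$ is smooth and $g$ may be nonsmooth. Gao, Jiang and Zhang [11] classified each block of (1) by the information it supplies: a proximal mapping (**MinE**), a gradient estimate (**GraE**), or only an estimate of the function value (**ValE**). They designed variants of the ADMM for these cases, in order to quantify the trade-off between information and complexity. Their zeroth-order variant uses $O(n_x/\epsilon^2)$ values of $f$. It smooths over a ball, because a Gaussian perturbation ignores the constraints.

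Their bounds involve Euclidean Lipschitz constants and diameters. However, the feasible set of (1) may be far from any ellipsoid, in which case these constants hide further powers of the dimension. We ask how many function values are needed for a feasible set of arbitrary shape. As shown in Section 3, it is enough to study

$$h^*=\min_{u\in K}h(u),\tag{2}$$

where $K\subset\mathbf R^n$ is a known convex body, that is, a compact convex set with nonempty interior. We assume $n\ge3$, which can be arranged by adding dummy variables.

**Definition 1.1** *Let $\|\cdot\|$ be the norm with unit ball $K-K$, and let $\|\cdot\|_*$ be its dual. A differentiable function $h$ has* curvature at most $L$ *on $K$ if*

$$\|\nabla h(u)-\nabla h(u')\|_*\le L\|u-u'\|,\qquad\forall u,u'\in K.$$

This notion is affine invariant. If $\nabla h$ is $L_0$-Lipschitz in *any* norm, and $K$ has diameter $D_0$ in that norm, then one may take $L=L_0D_0^2$.

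With gradients, the complexity of (2) depends strongly on $K$. The conditional gradient method needs $O(L/\epsilon)$ gradients on every body [15], and accelerated methods need $O(\sqrt{L/\epsilon})$ on a ball. Intermediate geometries are treated in [5]. Guzmán and Nemirovski [13] proved that on the cube, when $L/\epsilon\le n$, every deterministic method needs $\Omega(L/(\epsilon\log n))$ gradients.

With function values, Nesterov and Spokoiny [20] obtained the bound $O(n\sqrt{L/\epsilon})$ in the Euclidean setting, and Gorbunov, Dvurechensky and Gasnikov [12] treated other proximal setups under Euclidean smoothness. Dorn et al. [6] recently proved the matching Euclidean lower bound. For arbitrary norms they leave a gap: their upper bound comes from conversion to a Euclidean norm, which costs a factor $\sqrt n$ on the cube.

We prove that, up to logarithms, **no convex body requires more function values than the Euclidean rate $n\sqrt{L/\epsilon}$**. Table 1 compares this with the general bounds known to us.

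| Method | Function values | At $\epsilon=L/n$ |
|---|---|---|
| Conditional gradient [15] with finite differences | $nL/\epsilon$ | $n^2$ |
| Euclidean acceleration after rounding $K-K$ (cf. [5, 6]) | $n^{3/2}\sqrt{L/\epsilon}$ | $n^2$ |
| Protasov's method [21] | $n^2$ | $n^2$ |
| **Theorem 3.2** | $n\sqrt{L/\epsilon}$ | $n^{3/2}$ |
| Lower bound on the ball [6] | $n\min\{n,\sqrt{L/\epsilon}\}$ | $n^{3/2}$ |

Table 1: Exact function values for (2) in the worst case over $K$, with logarithmic factors omitted.

On the cube, therefore, scattered function values are worth more than the same number of values assembled into gradients. Our method uses the equivalent of about $\sqrt{L/\epsilon}$ gradients in a regime where deterministic gradient methods need about $L/\epsilon$.

The method builds on several earlier ideas. Sampling from the Dikin ellipsoid of a barrier is due to Abernethy, Hazan and Rakhlin [1]. The coupling of a descent step with a mirror step follows [2, 20], and the way we keep the iterates feasible follows Fercoq and Richtárik [9]. Bounds on the trace of the Hessian were exploited by Sidford and Tian [22] for $\ell_\infty$ regression, and by Yue et al. [23] for zeroth-order methods. Nonseparable constraints have been handled in the Euclidean setting by variance reduction [14], which we do not need.

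Two new steps make these ideas work on a general body. First, for a strongly self-concordant barrier in the sense of Laddha, Lee and Vempala [18], a random mirror step deviates from its linearization by a factor of about $\sqrt n$ less than the worst-case bound. Second, large steps must be clipped, which shrinks their mean by an unknown factor. We advance the acceleration schedule with a probability exactly equal to that factor, which cancels the bias at no cost in queries.

Section 2 presents and analyzes the method for a general barrier. Section 3 derives the bounds for arbitrary bodies and for model (1). Section 4 discusses optimality, and the technical proofs are in the appendix.

## 2 The Zeroth-Order Accelerated Barrier Method

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive universal constants that may change from line to line. In this section $h$ is convex, has curvature at most $L$, and satisfies $\max_Kh-h^*\le\Delta$.

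We assume that $h$ is **ValE** in the following sense. The oracle returns $F(u,\xi)$, and each independent sample $\xi$ may be used at two points. Every $F(\cdot,\xi)$ has curvature at most $L_F$, and

$$\zeta(u,\xi):=\nabla F(u,\xi)-\nabla h(u)\qquad\text{satisfies}\qquad\mathsf E[\zeta(u,\xi)]=0.$$

Exact values correspond to $F=h$. The constant $L_F$ affects only the finite-difference step.

Let $R$ be a nondegenerate standard self-concordant function on $\operatorname{int}K$ that tends to infinity at the boundary [19]. Write $\Sigma_z=\nabla^2R(z)^{-1}$ and $|d|_z=|\Sigma_z^{-1/2}d|$.

**Definition 2.1** *We call $R$ a* $(\nu,\kappa,\omega)$-barrier, *with $\nu,\kappa,\omega\ge1$, if the following hold at every $z\in\operatorname{int}K$:*

*(B1) $R((1-\alpha)u+\alpha z)\le R(z)+\nu\log(e/\alpha)$ for all $u\in K$ and $\alpha\in(0,1]$;*

*(B2) $\|\Sigma_z^{1/2}\,D^3R(z)[d]\,\Sigma_z^{1/2}\|_F\le\kappa|d|_z$ for all $d$;*

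*(B3) $\operatorname{tr}(\Sigma_zH)\le\omega$ for every $H\succeq0$ such that $d^\top Hd\le\|d\|^2$ for all $d$.*

Here $\|\cdot\|_F$ is the Frobenius norm. Self-concordance alone gives (B2) with $\kappa=2\sqrt n$, so we always take $\kappa\le2\sqrt n$. We measure the noise by a number $V$ such that

$$V^2\ge n\sup_{u,z}\mathsf E\big[\zeta(u,\xi)^\top\Sigma_z\zeta(u,\xi)\big]+\kappa^2\sup_{u,\ \|d\|\le1}\mathsf E\big[\langle\zeta(u,\xi),d\rangle^2\big].\tag{3}$$

The bounds $L,L_F,\Delta,V$ are inputs of the method. Given $\epsilon\in(0,\Delta]$, set

$$\ell=\log\frac{8e\Delta}{\epsilon},\qquad\rho=\frac{c_0}{\kappa},\qquad\bar a=\min\Big\{\frac{\rho}{2\sqrt{C_1}V},\frac{\epsilon}{16C_1V^2}\Big\},$$

$$w(S)=\min\Big\{S,\ \sqrt{\frac{nS}{\omega L}},\ C_0n\bar a\Big\}.\tag{4}$$

Here $1/0=\infty$, and the universal constants $c_0\le1/4$, $C_0\ge24$ and $C_1$ are fixed in the appendix. Let $[s]_\rho$ be the projection of $s$ onto $[-\rho,\rho]$.

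> **The Zeroth-Order Accelerated Barrier Method (ZABM)**
>
> Initialize $u=z=\arg\min R$ and $S=\nu\ell/\Delta$.
>
> **while** $S<\bar S:=4\nu\ell/\epsilon$ **do**
>
> 1. Set $a=w(S)/(C_0n)$ and $\tilde u=(Su+az)/(S+a)$.
> 2. Draw $\xi$ and, independently, a uniform point $rv$ of the unit Euclidean ball, where $r\in[0,1]$ and $|v|=1$.
> 3. Compute $s=\frac{an}{\mu}\big[F(\tilde u+\mu\Sigma_z^{1/2}v,\xi)-F(\tilde u,\xi)\big]$.
> 4. Solve $\nabla R(z^+)=\nabla R(z)-[s]_\rho\,\Sigma_z^{-1/2}v$.
> 5. If $r|s|\le\rho$, set $(\bar u,S^+)=(\tilde u,S+a)$. Otherwise set $(\bar u,S^+)=(u,S)$.
> 6. Set $\beta=w(S^+)/S^+$ and $u^+=\bar u+\beta(z^+-z)$.
> 7. Replace $(u,z,S)$ by $(u^+,z^+,S^+)$.
>
> **end while**; return $u$.

We call an iteration *serious*, and write $I=1$, if $r|s|\le\rho$. Otherwise it is *null*, and $I=0$. In each iteration, $\mu$ is any positive number satisfying

$$\mu\le\min\Big\{\frac{w(S)}S,\ \frac{\eta\rho}{an^2L_FW}\Big\},\tag{5}$$

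where

$$\eta=\min\Big\{\frac{\rho^2}4,\frac{a\epsilon}{16}\Big\},\qquad W=4S(2\Delta+L)+1+\max_{u'\in K}|u'-z|_z.$$

### 2.1 Convergence Rate Analysis of the ZABM

#### 2.1.1 Preliminaries and Notations

We use the following standard facts from [19]. The ellipsoid $\{z+d:|d|_z\le1\}$ lies in $K$, and hence

$$\|d\|\le|d|_z,\qquad|\Sigma_z^{1/2}p|\le\|p\|_*.\tag{6}$$

The conjugate $\Lambda=R^*$ is standard self-concordant on $\mathbf R^n$, and $\nabla\Lambda$ is the inverse of $\nabla R$. Thus Step 4 has a unique solution $z^+\in\operatorname{int}K$. If $\theta=\nabla R(z)$, then $\nabla^2\Lambda(\theta)=\Sigma_z$ and

$$\tfrac12\Sigma_z\preceq\nabla^2\Lambda(\theta+\delta)\preceq2\Sigma_z\qquad\text{whenever }|\Sigma_z^{1/2}\delta|\le\tfrac14.\tag{7}$$

Differentiating the inverse Hessian gives $D^3\Lambda(\theta)[p]=-\Sigma_zD^3R(z)[\Sigma_zp]\Sigma_z$. Therefore (B2) is equivalent to

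$$\|\Sigma_z^{-1/2}D^3\Lambda(\theta)[p]\,\Sigma_z^{-1/2}\|_F\le\kappa|\Sigma_z^{1/2}p|,\qquad\forall p.\tag{8}$$

**Lemma 2.1** *In every iteration, $w(S)\le w(S^+)\le w(S)+a$, and $\bar u\in(1-\beta)K+\beta z$. All iterates and query points belong to $K$.*

*Proof.* The function $w$ is nondecreasing, while $w(S)/S$ is nonincreasing and at most one. This gives the first claim.

We show by induction that $Su=(S-w(S))u'+w(S)z$ for some $u'\in K$. This holds initially. If it holds at the start of an iteration, then

$$(S+a)\tilde u=(S-w(S))u'+(w(S)+a)z.$$

Since $w(S+a)\le w(S)+a$, in both cases of Step 5 we can write $\bar u=(1-\beta)u''+\beta z$ with $u''\in K$. Then $u^+=(1-\beta)u''+\beta z^+$, which completes the induction.

Finally, the weight of $z$ in $\tilde u$ is at least $w(S)/S\ge\mu$. Since $z+\Sigma_z^{1/2}v\in K$, both query points lie in $K$. □

#### 2.1.2 The Complexity of ZABM

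**Theorem 2.2** *Under the assumptions of this section, the ZABM terminates almost surely and returns $u\in K$ with $\mathsf E[h(u)]-h^*\le\epsilon$. Its expected number of oracle calls is at most*

$$C\left[\sqrt{\frac{n\nu\omega L\ell}{\epsilon}}+n\ell+\nu\ell\Big(\kappa^2+\frac{V^2}{\epsilon^2}\Big)\right].\tag{9}$$

Let $u^*$ be a minimizer, let $z^0=\arg\min R$, and put $u^\circ=(1-\alpha)u^*+\alpha z^0$ with $\alpha=\epsilon/(8\Delta)$. Then $h(u^\circ)\le h^*+\epsilon/8$. Define

$$\Phi=S\big(h(u)-h(u^\circ)\big)+D_R(u^\circ,z),$$

where

$$D_R(u^\circ,z)=R(u^\circ)+\Lambda(\theta)-\langle\theta,u^\circ\rangle\ge0,\qquad\theta=\nabla R(z),$$

is the Bregman distance. The theorem rests on the following estimate for one iteration, which is proved in the appendix.

**Proposition 2.3** *Conditionally on the state at the start of an iteration,*

$$\mathsf E\big[\Phi^++\rho^2(1-I)\big]\le\Phi+C_1a^2V^2+\eta.\tag{10}$$

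**Proof of Theorem 2.2**

*Proof.* Since $a\le S$, we always have $S\le2\bar S$. We first count the serious iterations, according to the term that attains the minimum in (4).

- If it is the first, $\log S$ grows by at least $1/(2C_0n)$. This happens at most $Cn\ell$ times.
- If it is the second, $\sqrt S$ grows by at least $a/(3\sqrt S)=1/(3C_0\sqrt{n\omega L})$. This happens at most $C\sqrt{n\omega L\bar S}$ times.
- If it is the third, $S$ grows by $\bar a$. This happens at most $2\bar S/\bar a\le C\nu\ell(\kappa V/\epsilon+V^2/\epsilon^2)$ times.

The sum of these counts is bounded by (9).

Next, $a\le\bar a$ implies $C_1a^2V^2\le\eta$. Whichever value $I$ takes, we therefore have

$$C_1a^2V^2+\eta\le2\eta\le\frac{\rho^2}2(1-I)+\frac\epsilon8(S^+-S).$$

Let $J_k$ be the number of null iterations among the first $k$, with all variables frozen after termination. By (10),

$$M_k=\Phi_k+\frac{\rho^2}2J_k-\frac\epsilon8S_k$$

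is a supermartingale. By (B1) and $\nabla R(z^0)=0$, we have $M_0\le S_0\Delta+\nu\ell=2\nu\ell$. Using $h(u^\circ)\le h^*+\epsilon/8$ and $S_k\le2\bar S$, we obtain

$$\mathsf E\Big[S_k\big(h(u^k)-h^*\big)+\frac{\rho^2}2J_k\Big]\le2\nu\ell+\frac{\epsilon\bar S}2=\epsilon\bar S.\tag{11}$$

Both terms on the left are nonnegative. Hence the expected total number of null iterations is at most $8\nu\ell/\rho^2\le C\nu\ell\kappa^2$. Each iteration makes two calls, so this proves (9) and almost sure termination. At termination $S\ge\bar S$, and Fatou's lemma applied to (11) gives $\mathsf E[h(u)]-h^*\le\epsilon$. □

## 3 The ZABM on General Feasible Sets

To apply Theorem 2.2 we need barriers with small parameters. The next lemma is a consequence of known results, as explained in the appendix.

**Lemma 3.1**

*(a) The entropic barrier of any convex body in $\mathbf R^n$ is an $(n,C\sqrt{\log n},1)$-barrier. This remains true after adding a convex quadratic whose values on $K$ lie in $[0,n]$.*

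*(b) The logarithmic barrier of a polytope given by $m$ inequalities is an $(m,2,C\log m)$-barrier.*

### 3.1 Exact Function Values

Our main result needs no bound on the range of $h$ or on the size of its gradient.

**Theorem 3.2** *Let $K\subset\mathbf R^n$ be a known convex body, let $0<\epsilon\le L$, and put $\ell=\log(eL/\epsilon)$. There is a randomized method which, for every convex $h$ of curvature at most $L$ on $K$, returns $u\in K$ with $\mathsf E[h(u)]-h^*\le\epsilon$. It uses only exact values of $h$ at points of $K$, and their expected number is at most*

$$Cn\left(\sqrt{\frac{L\ell}\epsilon}+\ell\log n\right).\tag{12}$$

*Proof.* Fix $u^0\in\operatorname{int}K$. Forward differences along the coordinate directions, with a small step depending only on $K$, give a vector $p$ with $\|p-\nabla h(u^0)\|_*\le L$. This costs $n+1$ values. Since $K$ has diameter one in $\|\cdot\|$, we have $\|\nabla h(u)-p\|_*\le2L$ on $K$. Thus $h-\langle p,\cdot\rangle$ varies by at most $2L$ on $K$.

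It follows that the convex body

$$K'=\Big\{u\in K:\langle p,u\rangle\le\min_{u'\in K}\langle p,u'\rangle+2L\Big\}$$

contains every minimizer, and that $h$ varies by at most $4L$ on $K'$. Since $K'-K'\subseteq K-K$, the curvature of $h$ on $K'$ is at most $L$. Apply Theorem 2.2 on $K'$ with the entropic barrier, $\Delta=4L$, $L_F=L$ and $V=0$. □

Theorem 3.2 counts only oracle calls, and the entropic barrier may be expensive to evaluate. For a polytope, one may use the logarithmic barrier of $K'$ instead, which gives

$$O\Big(\sqrt{nm\log(m)\,L\ell/\epsilon}+m\ell\Big)$$

values. This agrees with (12) up to logarithms when $m=O(n)$, as it is for the cube. Step 4 is then an explicit equation of the kind solved by Newton's method in an interior-point algorithm.

### 3.2 The Two-Block Model

We now return to (1) and allow noise. Assume that the feasible set is nonempty and compact, and that the constraints and the real-valued convex function $g$ are given explicitly. Let $f$ be convex and **ValE** as in Section 2, with

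$$\mathsf E\big[|\nabla F(x,\xi)-\nabla f(x)|^2\big]\le\sigma^2.$$

**Corollary 3.3** *Suppose in addition that $\nabla f$ is $L_0$-Lipschitz in some norm on $\mathbf R^{n_x}$. Let $D_0$ and $D_2$ be the diameters of the set of feasible $x$ in that norm and in the Euclidean norm, respectively. Let $\Delta$ bound the sum of the oscillations of $f$ and $g$ over the feasible set. Put $n=\max\{3,n_x+1\}$ and $\ell=\log(e\Delta/\epsilon)$, where $0<\epsilon\le\Delta$.*

*Then a feasible point of (1) with expected error at most $\epsilon$ can be found with an expected number of at most*

$$C\left[n\sqrt{\frac{L_0D_0^2\,\ell}\epsilon}+n\ell\log n\,\Big(1+\frac{\sigma^2D_2^2}{\epsilon^2}\Big)\right]\tag{13}$$

*calls to the oracle of $f$, all at feasible $x$.*

*Proof.* We may assume $D_2>0$, since otherwise no call is needed. Let $\bar g$ be the maximum of $g$ over the feasible set, and define

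$$K=\{(x,t):g(y)\le t\le\bar g+\epsilon\ \text{ for some }y\text{ with }(x,y)\text{ feasible}\}.$$

This is a convex body in its affine hull. We add dummy variables so that its dimension is $n$. Problem (1) is equivalent to minimizing $h(x,t)=f(x)+t$ over $K$, and a point of $K$ yields a feasible $(x,y)$ whose objective value is no larger. The function $h$ has curvature at most $L_0D_0^2$ and oscillation at most $2\Delta$.

Take for $R$ the entropic barrier plus $n|x-x^0|^2/(2D_2^2)$, where $x^0$ is feasible. The noise $\zeta$ acts only on the $x$-component $d_x$ of a direction $d$. Hence

$$\zeta^\top\Sigma_z\zeta=\sup_d\big\{2\langle\zeta,d_x\rangle-|d|_z^2\big\}\le\frac{D_2^2|\zeta|^2}n.$$

Thus (3) holds with $V^2=(1+\kappa^2)\sigma^2D_2^2$. Now apply Theorem 2.2 and Lemma 3.1(a). □

Compared with Corollary 4.6 of [11], the output satisfies $Ax+By=b$ exactly. The bound does not depend on $\|A\|$, on the size of a Lagrange multiplier, or on a bound for $|\nabla f|$. Its noise term has the usual Euclidean order [7], up to logarithms, and the new part is the accelerated term in an arbitrary norm. The price is a more expensive iteration, because the coupling constraint is handled through a barrier.

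## 4 Optimality of the Complexity Bound

Let $N(K,L,\epsilon)$ be the least fixed budget of exact values, taken at points of $K$, with which a randomized method finds an $\epsilon$-optimal point with probability at least $2/3$, for every convex $h$ of curvature at most $L$. Let $B_p^n$ be the unit ball of $\ell_p^n$.

**Theorem 4.1** *For $2\le p\le\infty$ and $L/n^2\le\epsilon\le cL$, with $\ell=\log(eL/\epsilon)$,*

$$cn\sqrt{\frac L\epsilon}\ \le\ N(B_p^n,L,\epsilon)\ \le\ \sup_{K\subset\mathbf R^n}N(K,L,\epsilon)\ \le\ Cn\left(\sqrt{\frac{L\ell}\epsilon}+\ell\log n\right).$$

The lower bound uses two known results.

- **Dorn et al. [6, Theorem 2.1].** Consider the convex functions on $\mathbf R^m$ whose gradient is $L'$-Lipschitz in the Euclidean norm and which have a minimizer of norm at most $D$. If $0<\epsilon\le L'D^2/32$, every randomized method that attains error $\epsilon$ with probability at least $2/3$ on each of them needs at least $\frac m{4096}\min\{m,\sqrt{L'D^2/\epsilon}\}$ exact values.
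- **Kashin [16], in dual form.** For $m=\lfloor n/2\rfloor$, there is an $m\times n$ matrix $P$ with orthonormal rows such that $P(B_\infty^n)\supseteq c_1\sqrt n\,B_2^m$, where $c_1>0$ is universal.

*Proof.* For the upper bound, run the method of Theorem 3.2 with accuracy $\epsilon/6$, and stop it at six times the bound on its expected cost. By Markov's inequality, each of the two ways to fail has probability at most $1/6$.

For the lower bound we use a linear pullback, as in [6]. Let $T=n^{1/p-1/2}P$. Then $|Tu|\le\|u\|_p$. Since $B_p^n\supseteq n^{-1/p}B_\infty^n$, we also have $T(B_p^n)\supseteq c_1B_2^m$.

Take any $\varphi$ in the class of [6] with $L'=L/4$ and $D=c_1$. The function $h=\varphi\circ T$ has curvature at most $L$ on $B_p^n$, and its minimum there is the global minimum of $\varphi$. Each value of $h$ is one value of $\varphi$, and if $u$ is $\epsilon$-optimal for $h$, then $Tu$ is $\epsilon$-optimal for $\varphi$. The claim follows because $m\ge n/3$ and $\sqrt{L/\epsilon}\le n$. □

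Theorem 4.1 determines the worst case over all bodies up to logarithmic factors in the stated range. It does not assert a matching lower bound for each individual body. In particular, we leave the simplex open.

## 5 Appendix

### 5.1 Proof of Proposition 2.3

We use three elementary facts about spheres. Let $v$ be uniform on the unit sphere of $\mathbf R^k$, $k\ge2$, and let $rv$ be uniform on the unit ball. For Lipschitz $\varphi$, the divergence theorem gives

$$k\,\mathsf E[\varphi(v)v]=\mathsf E[\nabla\varphi(rv)].\tag{14}$$

This is the identity behind ball smoothing [10, 11]. For $\varphi\in C^2$, applying it to the partial derivatives and integrating along the radius gives

$$\big|\mathsf E[\varphi(tv)]-\varphi(0)\big|\le\frac{t^2}{2k}\sup_{|x|\le t}\big|\operatorname{tr}\nabla^2\varphi(x)\big|.\tag{15}$$

Finally, the Poincaré inequality on the sphere, applied to each coordinate of a $C^1$ map $\Psi$, gives

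$$\mathsf E\big|\Psi(tv)-\mathsf E\Psi(tv)\big|^2\le\frac{t^2}{k-1}\sup_{|x|=t}\|D\Psi(x)\|_F^2.\tag{16}$$

Fix the state $(u,z,S)$, and change coordinates by $\Sigma_z^{1/2}$ so that $\Sigma_z$ is the identity. Write

$$\theta=\nabla R(z),\qquad\bar G=\nabla h(\tilde u),\qquad G=\nabla F(\tilde u,\xi),\qquad\zeta=G-\bar G.$$

We first analyze the *ideal* iteration, in which $s=an\langle G,v\rangle$. The finite-difference error is treated at the end. Set

$$\delta=-[s]_\rho v,\qquad Q(\delta)=\nabla\Lambda(\theta+\delta)-\nabla\Lambda(\theta)-\delta,\qquad d=z^+-z=\delta+Q(\delta),$$

and let $q=\min\{\rho,a\sqrt n|G|\}$.

Let $\mathsf E_v$ denote expectation over $(r,v)$ with $\xi$ fixed, and put $\pi=\mathsf E_v[I]$. If $G=0$, then $\delta=0$ and $\pi=1$, and the next three lemmas are trivial. Otherwise, put $\chi=\sqrt n\,|\langle G,v\rangle|/|G|$. We have $\mathsf E_v\chi^2=1$, and the even moments of $\chi$ are at most those of a standard Gaussian. Moreover,

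$$q\min\{1,\chi\}\le|\delta|\le q\max\{1,\chi\}.\tag{17}$$

Split $\delta=\delta_\parallel+\delta_\perp$ into its components along $G$ and orthogonal to $G$. Then $|\delta_\parallel|=|\delta|\chi/\sqrt n$. Conditionally on $\langle G,v\rangle$, both $\delta_\parallel$ and $|\delta|$ are fixed, and $\delta_\perp$ is uniform on a sphere in $G^\perp$ of radius at most $|\delta|$.

**Lemma 5.1** *We have*

$$\mathsf E_v\delta=-a\pi G,\qquad\frac q{3\sqrt n}\le|\mathsf E_v\delta|\le\frac q{\sqrt n},\qquad\rho^2(1-\pi)\le\mathsf E_v|\delta|^2\le q^2.$$

*Proof.* Apply (14) to $\varphi(x)=[an\langle G,x\rangle]_\rho$. Almost surely $\nabla\varphi(rv)=anI\,G$, which gives the first identity.

The bound $\mathsf E_v|\delta|^2\le q^2$ follows from $|\delta|\le\rho$ and $\mathsf E_vs^2=a^2n|G|^2$. In a null iteration $|\delta|=\rho$, so $\rho^2(1-\pi)\le\mathsf E_v|\delta|^2$.

Since $\mathsf E_v\delta$ is parallel to $G$ and $\langle G,\delta\rangle\le0$, we have $|\mathsf E_v\delta|=\mathsf E_v[|\delta|\chi]/\sqrt n$. This is at most $q/\sqrt n$ by the Cauchy–Schwarz inequality. By (17), it is at least $(q/\sqrt n)\,\mathsf E_v\min\{\chi,\chi^2\}$. Finally,

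$$1=(\mathsf E_v\chi^2)^2\le\mathsf E_v\min\{\chi,\chi^2\}\cdot\mathsf E_v\max\{\chi^2,\chi^3\}\le(1+\sqrt3)\,\mathsf E_v\min\{\chi,\chi^2\}.$$

This proves the lower bound. □

**Lemma 5.2** *If the universal constant $c_0$ is small enough, then*

$$|Q(\delta)|\le|\delta|,\qquad\mathsf E_v|Q(\delta)|^2\le\frac{q^2}{144n}.$$

*Moreover, $\mathsf E_v\langle p,d\rangle^2\le Cq^2|p|^2/n$ for every fixed vector $p$.*

*Proof.* For $|x|\le1/4$, (7) shows that $DQ(x)=\nabla^2\Lambda(\theta+x)-\nabla^2\Lambda(\theta)$ has operator norm at most one. This gives the first claim.

By (7), and by (8) at the point $\theta+x$, we have $\|D^3\Lambda(\theta+x)[p]\|_F\le3\kappa|p|$. Integrating from the origin yields

$$\|DQ(x)\|_F\le3\kappa|x|,\qquad|Q(x)|\le\tfrac32\kappa|x|^2.\tag{18}$$

Let $\mathsf E'$ denote expectation conditional also on $\langle G,v\rangle$. For a unit vector $p$, the function $\langle p,Q(x)\rangle$ has Hessian $D^3\Lambda(\theta+x)[p]$. The trace of this Hessian on $G^\perp$ is at most $3\kappa\sqrt{n-1}$ in absolute value. Applying (15) and (16) in the hyperplane $\delta_\parallel+G^\perp$ gives

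$$\big|\mathsf E'Q(\delta)-Q(\delta_\parallel)\big|\le\frac{3\kappa|\delta|^2}{2\sqrt{n-1}},\qquad\mathsf E'\big|Q(\delta)-\mathsf E'Q(\delta)\big|^2\le\frac{9\kappa^2|\delta|^4}{n-2}.$$

By (18), we also have $|Q(\delta_\parallel)|\le\frac32\kappa|\delta|^2\chi^2/n$. Combining these three bounds with (17), we get

$$\mathsf E_v|Q(\delta)|^2\le\frac{C\kappa^2q^4}n\le\frac{Cc_0^2q^2}n,$$

where $C$ does not depend on $c_0$. We now fix $c_0\le1/4$ with $Cc_0^2\le1/144$.

The last claim follows from

$$\langle p,d\rangle^2\le2|\delta|^2\langle p,v\rangle^2+2|p|^2|Q(\delta)|^2,$$

together with $\mathsf E_v|\delta|^4\le Cq^4$ and $\mathsf E_v\langle p,v\rangle^4\le3|p|^4/n^2$. □

**Lemma 5.3** *Let $\beta\in(0,1]$ and $\bar u\in(1-\beta)K+\beta z$ be fixed. For $|x|\le1$, define*

$$\Gamma(x)=h(\bar u+\beta x)-h(\bar u)-\beta\langle\nabla h(\bar u),x\rangle.$$

*Then $\mathsf E_v\Gamma(d)\le C\omega L\beta^2q^2/n$.*

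*Proof.* The function $\Gamma$ is well defined because $z+x\in K$. It is convex, and by (6) it satisfies $0\le\Gamma(x)\le L\beta^2|x|^2/2$. Each of $\delta_\parallel$, $\delta_\perp$ and $Q(\delta)$ has length at most $1/4$, so

$$\Gamma(d)\le\tfrac13\big[\Gamma(3\delta_\parallel)+\Gamma(3Q(\delta))+\Gamma(3\delta_\perp)\big].$$

The first two terms have expectation at most $CL\beta^2q^2/n$, by (17) and Lemma 5.2.

If $h\in C^2$, then (B3) gives $\operatorname{tr}\nabla^2\Gamma\le\omega L\beta^2$. Since $\nabla^2\Gamma\succeq0$, its trace on $G^\perp$ obeys the same bound. By (15),

$$\mathsf E_v\Gamma(3\delta_\perp)\le\frac{9\,\omega L\beta^2}{2(n-1)}\,\mathsf E_v|\delta|^2\le\frac{C\omega L\beta^2q^2}n.$$

For general $h$, this inequality follows by mollification. All the points involved lie in a compact subset of $\operatorname{int}K$, and mollification preserves convexity and the Lipschitz constant of the gradient. □

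**Proof of (10) for the ideal iteration**

*Proof.* Write $w=w(S)$ and $w^+=w(S^+)$. Convexity and the identity $S(\tilde u-u)=a(z-\tilde u)$ give

$$S\big(h(\tilde u)-h(u)\big)+a\big(h(\tilde u)-h(u^\circ)\big)\le a\langle\bar G,z-u^\circ\rangle.$$

Hence, in both cases of Step 5,

$$S^+\big(h(\bar u)-h(u^\circ)\big)\le S\big(h(u)-h(u^\circ)\big)+Ia\langle\bar G,z-u^\circ\rangle.$$

By (7),

$$D_R(u^\circ,z^+)-D_R(u^\circ,z)=\Lambda(\theta+\delta)-\Lambda(\theta)-\langle\delta,u^\circ\rangle\le\langle\delta,z-u^\circ\rangle+|\delta|^2.$$

Also, $S^+(h(u^+)-h(\bar u))=w^+\langle\nabla h(\bar u),d\rangle+S^+\Gamma(d)$. Adding these three relations gives

$$\Phi^++\rho^2(1-I)-\Phi\le T_1+T_2+T_3+T_4,$$

where

$$\begin{aligned}T_1&=w^+\langle\bar G,d\rangle,&T_2&=(1-I)\,w\,\langle\nabla h(u)-\bar G,d\rangle,\\T_3&=S^+\Gamma(d)+|\delta|^2+\rho^2(1-I),\qquad&T_4&=\langle Ia\bar G+\delta,z-u^\circ\rangle.\end{aligned}$$

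In the estimates below, $C$ does not depend on $C_0$.

*The term $T_1$.* Since $\bar G=G-\zeta$, Lemma 5.1 gives

$$\langle\bar G,\mathsf E_v\delta\rangle\le\frac q{\sqrt n}\Big(-\frac{|G|}3+|\zeta|\Big).$$

Lemma 5.2 gives $\mathsf E_v\langle\bar G,Q(\delta)\rangle\le|\bar G|q/(12\sqrt n)$. By Lemma 2.1, $|d|\le2|\delta|$ and $C_0\ge24$,

$$\mathsf E_v\big[(w^+-w)\langle\bar G,d\rangle\big]\le2a|\bar G|q\le\frac{w|\bar G|q}{12\sqrt n}.$$

Now use $|\bar G|\le|G|+|\zeta|$, $w=C_0na$ and $a\sqrt n|G|\ge q$. With Young's inequality, we obtain

$$\mathsf E_vT_1\le C_0a\sqrt n\,q\Big(-\frac{|G|}6+\frac{7|\zeta|}6\Big)\le-\frac{C_0}{12}q^2+5C_0a^2n|\zeta|^2.\tag{19}$$

*The term $T_2$.* Put $p=w(\nabla h(u)-\bar G)$. Since $\|u-\tilde u\|\le a/S$, (6) and (4) give

$$|p|\le\frac{Lwa}S=\frac{Lw^2}{C_0nS}\le1.$$

By the Cauchy–Schwarz inequality and Lemmas 5.1 and 5.2,

$$\mathsf E_vT_2\le\sqrt{1-\pi}\,\frac{Cq}{\sqrt n}\le\frac{Cq^2}{\rho\sqrt n}\le Cq^2,\tag{20}$$

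where the last step uses $\kappa\le2\sqrt n$.

*The term $T_3$.* The triple $(\bar u,\beta,S^+)$ takes one of two values, both determined by the current state. Since $\Gamma\ge0$, we may bound $S^+\Gamma(d)$ by the sum of the two corresponding expressions. Lemma 5.3 applies to each of them by Lemma 2.1, and $S^+\beta^2\omega L/n\le1$ for each by (4). Together with Lemma 5.1, this gives

$$\mathsf E_vT_3\le Cq^2.\tag{21}$$

*The term $T_4$.* By Lemma 5.1, $\mathsf E_vT_4=-a\pi\langle\zeta,z-u^\circ\rangle$, which vanishes for an exact oracle. In general, we average over $\xi$ and use $\mathsf E\zeta=0$ and $\rho^2(1-\pi)^2\le q^2$ to get

$$\mathsf ET_4=a\,\mathsf E\big[(1-\pi)\langle\zeta,z-u^\circ\rangle\big]\le\mathsf Eq^2+\frac{a^2\kappa^2}{4c_0^2}\,\mathsf E\langle\zeta,z-u^\circ\rangle^2.\tag{22}$$

We fix $C_0\ge24$ so large that the negative term in (19) absorbs the multiples of $q^2$ in (20)–(22). Put $C_1=\max\{5C_0,1/(4c_0^2)\}$. Since $\|z-u^\circ\|\le1$, (3) yields

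$$\mathsf E\big[\Phi^++\rho^2(1-I)\big]\le\Phi+C_1a^2V^2\tag{23}$$

for the ideal iteration. □

**Proof of (10) for the actual iteration**

*Proof.* Run the actual and the ideal iteration with the same $(\xi,r,v)$. Their values of $s$ differ by at most $\tau=anL_F\mu/2$, and so do their vectors $\delta$. The function

$$t\mapsto\mathsf P(rt\le\rho)=\min\{1,\rho/t\}^n$$

is $(n/\rho)$-Lipschitz on $[0,\infty)$. Hence their indicators $I$ differ with probability at most $n\tau/\rho$.

For $u,u',u''\in K$, convexity gives $\langle\nabla h(u),u'-u\rangle\le\Delta$, and the curvature bound gives $\langle\nabla h(u),u-u''\rangle\le\Delta+L/2$. Thus $\|\nabla h\|_*\le2\Delta+L$ on $K$.

Now regard $\Phi^++\rho^2(1-I)$ as a function of $I\in\{0,1\}$ and of $\delta$ with $|\delta|\le\rho$. Its gradient in $\delta$ is

$$w^+\nabla^2\Lambda(\theta+\delta)\nabla h(u^+)+z^+-u^\circ.$$

This vector has length at most $W$, by (6), (7), $w^+\le2S$ and $|z^+-z|\le1/2$. Changing $I$ changes the function by at most $3S\Delta+\rho^2\le W$.

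The expectations for the two iterations therefore differ by at most

$$W\tau\Big(1+\frac n\rho\Big)\le\frac{Wan^2L_F\mu}\rho\le\eta,$$

by (5). Together with (23), this proves (10). □

### 5.2 Properties of the Barrier Functions

**Proof of Lemma 3.1**

*Proof.* A self-concordant barrier with parameter $\nu_0$, in the usual sense, satisfies

$$R((1-\alpha)u+\alpha z)\le R(z)+\nu_0\log(1/\alpha);\tag{24}$$

see [19]. In particular, it satisfies (B1) with $\nu=\nu_0$.

Part (a). The entropic barrier is the conjugate of $\Lambda(\theta)=\log\int_Ke^{\langle\theta,u\rangle}du$. It is a standard self-concordant barrier [3] with parameter $n$ [4].

Let $U$ have density proportional to $e^{\langle\theta,u\rangle}$ on $K$, where $\theta=\nabla R(z)$. Then $U$ has mean $z$ and covariance $\Sigma_z$. For $H$ as in (B3),

$$\operatorname{tr}(\Sigma_zH)=\mathsf E\big[(U-z)^\top H(U-z)\big]\le\mathsf E\|U-z\|^2\le1.$$

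For (B2) we recall an argument from [8, 18]. The vector $Y=\Sigma_z^{-1/2}(U-z)$ is isotropic and log-concave. Klartag [17] proved that every such vector satisfies

$$\operatorname{Var}\varphi(Y)\le C\log n\cdot\mathsf E|\nabla\varphi(Y)|^2$$

for smooth $\varphi$. Put $p'=\Sigma_z^{1/2}p$. The matrix in (8) is $M=\mathsf E[\langle p',Y\rangle YY^\top]$, and

$$\|M\|_F^2=\mathsf E\big[\langle p',Y\rangle\,Y^\top MY\big]\le|p'|\sqrt{\operatorname{Var}(Y^\top MY)}\le C\sqrt{\log n}\,|p'|\,\|M\|_F.$$

This proves (8), and hence (B2).

Adding a convex quadratic leaves $D^3R$ unchanged and can only decrease $\Sigma_z$. It therefore preserves self-concordance, (B2) and (B3). If its values lie in $[0,n]$, it adds at most $n$ to the right side of (24), so (B1) still holds with $\nu=n$.

Part (b). The logarithmic barrier has parameter $m$ [19]. Let $p_1,\dots,p_m$ be the outer normals of the constraints divided by their slacks at $z$, and let $P$ be the matrix with rows $(\Sigma_z^{1/2}p_i)^\top$. Since $\nabla^2R(z)=\sum_ip_ip_i^\top$, the columns of $P$ are orthonormal.

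The matrix in (B2) equals $2P^\top\operatorname{diag}(\langle p_i,d\rangle)P$. As in [18], its Frobenius norm is at most $2(\sum_i\langle p_i,d\rangle^2)^{1/2}=2|d|_z$.

For (B3), let $d$ be a centered Gaussian vector with covariance $\Sigma_z$. Each $\langle p_i,d\rangle$ has variance at most one, and $\|d\|\le\max_i|\langle p_i,d\rangle|$. Therefore

$$\operatorname{tr}(\Sigma_zH)=\mathsf E[d^\top Hd]\le\mathsf E\max_i\langle p_i,d\rangle^2\le C\log m.$$

This completes the proof. □
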